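# Fault diagnosis for wave equations in higher dimensions: hidden rays and the generic minimal detection time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the diagnosis of faults in a wave equation of spatial dimension $n\ge2$ from a finite window of measurements, with unknown initial state. A fault generated by a signal model has finitely many parameters, so its identification might be expected to need much less than observation of the whole state. This expectation fails generically. Call a ray *hidden* if it avoids the sensors, reflects transversally at analytic parts of the boundary and has finitely many self-intersections. For an analytic metric and a dense $G_\delta$ set of smooth potentials, all diagnosis kernels vanish on every connected sensor-free region containing a hidden ray longer than the window. Any fault in that region can be masked to arbitrary accuracy by the initial state. Dually, no eigenfunction can be steered to rest in that time. For strictly convex analytic Euclidean domains, an open sensor region with connected exterior, and faults in that exterior satisfying a necessary rank condition, the generic minimal detection time therefore lies between the geometric control times of the closed and the open sensor region. For smooth domains, distributed sensors and bounded initial states, the same rank condition still gives Hölder thresholds on long windows. A square membrane illustrates the results.

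## 1 Introduction

### 1.1 Background and motivation

Algebraic fault diagnosis computes a fault by integrating the measurements against fixed kernels over a sliding window. The formula is exact for every initial state, and the size of the kernels gives a threshold against bounded disturbances. Fischer and Deutscher developed this method in [5] and extended it in [6] to heterodirectional hyperbolic ODE-PDE systems on an interval. Under a rank condition, their kernels exist once the window exceeds the sum of the longest transport times in the two directions. This bound does not depend on the in-domain couplings. They leave higher-dimensional spatial domains open.

For waves in higher dimensions, the counterpart of the transport time is the geometric control time, after which every ray has met the sensor region. It governs the stable observation of the whole state [2, 3] and is often infinite. Its necessity is proved with waves of arbitrarily high frequency, which says nothing about a finite-dimensional unknown. Diagnosis is instead dual to the control of individual states (see [8]). In separable geometries, such as a cylinder, all analytic states can be controlled in finite time without geometric control [1]. Numerical experiments in [17] also point to a weaker geometric condition adapted to the data.

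Without geometric control, unique continuation [23] and logarithmic stability [12, 15, 19] remain valid for long windows. Lebeau brought analytic microlocal methods to this subject [15, 16]. He showed that, in an analytic medium, an uncontrolled ray makes the control cost grow exponentially with the frequency. Such estimates concern the worst state at each frequency. They do not decide whether one fixed fault can be identified, or in which time.

### 1.2 Contribution

The main result is that, for a Baire-generic smooth time-independent potential, the kernel equations have only the zero solution in a connected sensor-free region that contains a hidden ray longer than the window (Theorem 5). One generic set serves all sensors, windows and faults. The consequences are as follows.

- No method using only that window can guarantee the detection of a fault in the region, however small the positive noise bound is, if the initial state is unrestricted (Theorem 6).
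- Under the assumptions of Theorem 7, which include an analytic Euclidean boundary and a null set of periodic rays, the minimal detection time is the geometric control time, up to the distinction between the sensor region and its closure.
- A hidden ray longer than the control time prevents the null control of even one eigenfunction (Corollary 8).

The obstruction is explicit. Finitely many small nonnegative bumps, of arbitrary amplitude, are added to an analytic potential. A kernel has compact support in time and therefore has a first wave front. Each bump must scatter this front, and one of the resulting analytic singularities travels along a hidden ray, where it cannot be cancelled.

The use of analytic singularities as an obstruction belongs to the ideas of [15, 16], and no priority is claimed for failures of controllability in special geometries. The sign argument in Section 4.2 is familiar from transmission eigenvalues [4]. Reading arrival times from Laplace transforms is in the spirit of the enclosure method [11]. The new points are the scattering and placement construction and the resulting generic theorem with its sharp time. The complementary positive results, Theorems 1 and 2, use standard techniques.

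### 1.3 Organization

Section 2 states the problem. Section 3 derives the kernel equations and the positive results, and Section 4 proves the obstruction. An example follows in Section 5.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain. Let $\Delta$ be the Laplace–Beltrami operator of a Riemannian metric that is real analytic near $\bar\Omega$. Lengths, gradients and integrals refer to this metric, and all functions are real. Consider the *faulty wave equation*

$$
\begin{aligned}
\ddot x&=\Delta x-a(z)x+E(z)f(t)+G(z)d(t),&& z\in\Omega,\\
x&=0,&& z\in\partial\Omega,\\
y(t)&=Cx(t)+\bar d(t).
\end{aligned}\tag{1}
$$

The *potential* $a$ belongs to the Fréchet space $C^\infty(\bar\Omega)$, and the row vectors $E,G$ have entries in $L^2(\Omega)$. A known input is omitted, because its zero-state response on the window can be subtracted. As in [6], the fault $f$ and the disturbance $d$ solve a finite-dimensional *signal model*

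$$
\dot v=Sv,\qquad f=R_fv,\qquad d=R_dv,\qquad \operatorname{spec}S\subset i\mathbb R. \tag{2}
$$

It is assumed that (2) has a solution with $f\not\equiv0$ and $d\equiv0$.

Put $A=-\Delta+a$ on $D=\{h\in H_0^1(\Omega):\Delta h\in L^2(\Omega)\}$. The initial values $(x(0),\dot x(0))\in D\times H_0^1$ and $v(0)$ are unknown. Solutions are defined for all $t\in\mathbb R$, and those of $\ddot x+Ax=0$ are called *free*.

The *sensor* $C$ is a bounded linear map from $D$ to a Hilbert space $Y$. It is *supported in* a compact set $K\subset\bar\Omega$, meaning that $Ch=0$ whenever $h$ vanishes near $K$. This covers boundary fluxes on smooth parts of $\partial\Omega$ and finitely many local averages. It also covers the *distributed sensor* $Ch=h|_\omega\in L^2(\omega)$, where $\omega\ne\emptyset$ is relatively open in $\bar\Omega$ and $K=\bar\omega$. The noise satisfies $\|\bar d(t)\|_Y\le\delta$.

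The fault is *identifiable in time $T$* if there are $N_i\in L^2(0,T;Y)$ such that

$$
f_i(T)=\int_0^T\langle N_i(\tau),Cx(\tau)\rangle_Y\,d\tau \tag{3}
$$

for all components $f_i$ and all solutions of (1), (2). By time invariance, (3) then applies on every window on which (2) holds, with threshold $\delta\int_0^T\|N_i\|_Y\,d\tau$. The infimum of these $T$ is the *minimal detection time* $T_{\min}\in[0,\infty]$.

Two geometric times are needed. A *hidden ray* is a unit-speed path in $\bar\Omega\setminus K$, with end points in $\Omega$, such that

1. it consists of finitely many geodesic arcs in $\Omega$, joined by transversal specular reflections;
2. $\partial\Omega$ is real analytic near each reflection point;
3. it has only finitely many self-intersections.

Its points in $\Omega$ lie in one component $U$ of $\Omega\setminus K$. The *hiding time* $T_h(U)$ is the supremum of the lengths of the hidden rays of $U$.

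Suppose next that $\partial\Omega$ is smooth and has no contact of infinite order with geodesics, or that $\Omega$ is a Euclidean rectangle. For $Z\subset\bar\Omega$, let $T_g(Z)$ be the supremum of the lengths of the generalized rays [14, 18] that miss $Z$. Then $T_g(\omega)$ is the *geometric control time*.

## 3 Fault diagnosis equation

### 3.1 Derivation of the input-output equation

Let $N\in C^\infty(\mathbb R;Y)$ be supported in $[0,T]$. Assume that it eliminates the initial state, i.e., $\int\langle N,Cx\rangle_Y\,d\tau=0$ for all free solutions. Appendix A shows that there is $m\in C^\infty(\mathbb R;L^2(\Omega))$ satisfying the *kernel equations*

$$
\begin{aligned}
\tfrac{d^2}{d\tau^2}\langle m,h\rangle+\langle m,Ah\rangle&=\langle N,Ch\rangle_Y,&& h\in D,\\
m(\tau)&=0,&&\tau\notin[0,T].
\end{aligned}\tag{4}
$$

Let $\ddot x+Ax=F$ with $F\in C^1(\mathbb R;L^2(\Omega))$. Testing (4) against $x$ and integrating by parts in time gives the *input-output equation*

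$$
\int_0^T\langle N,Cx\rangle_Y\,d\tau=\int_0^T\langle m,F\rangle\,d\tau. \tag{5}
$$

The filter therefore responds to a fault only where $m\neq0$.

To remove the dependence on the particular sensor, call $m\in L^2(\mathbb R\times\Omega)$ a *kernel for $(a,K,T)$* if it vanishes for $\tau\notin[0,T]$ and

$$
\tfrac{d^2}{d\tau^2}\langle m,h\rangle+\langle m,Ah\rangle=0\quad\text{in }\mathcal D'(\mathbb R) \tag{6}
$$

for all $h\in D$ vanishing near $K$. Every solution of (4) is such a kernel.

### 3.2 Fault identification

First, a finite-dimensional subsystem is split off. Let $P$ be the orthogonal projection onto the eigenspaces of $A$ whose eigenvalues lie in $\operatorname{spec}(-S^2)$. On $\ker P$ the spectra of $A$ and $-S^2$ are disjoint. Hence

$$
\Pi S^2+A\Pi=(I-P)(ER_f+GR_d)
$$

has a solution $\Pi$ with range in $D\cap\ker P$. Every solution of (1), (2) decomposes as

$$
x=x^0+x^1,\qquad x^0=(I-P)x-\Pi v,\qquad x^1=Px+\Pi v,
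$$

where $x^0$ is free and takes values in $\ker P$. The vector $\xi=(Px,P\dot x,v)$ obeys a finite-dimensional system

$$
\dot\xi=\tilde S\xi,\qquad Cx^1=\tilde C\xi,\qquad f=\tilde R\xi,
$$

with $\operatorname{spec}\tilde S=\operatorname{spec}S$. Let $\mathcal O=\operatorname{col}(\tilde C,\tilde C\tilde S,\dots,\tilde C\tilde S^{\dim\xi-1})$. Solutions with $x^0=0$ show that identification in any time requires

$$
\operatorname{rank}\mathcal O=\operatorname{rank}\operatorname{col}(\mathcal O,\tilde R),\quad\text{i.e.,}\quad \ker\mathcal O\subset\ker\tilde R. \tag{7}
$$

For the converse, assume (7) and the observability inequality

$$
\|(x(0),\dot x(0))\|_{L^2\times H^{-1}}\le c\|Cx\|_{L^2(0,T_0;Y)}\quad\text{for all free }x. \tag{8}
$$

Here and below, $c$ denotes constants independent of the solution. For a distributed sensor on a domain where $T_g$ was defined, (8) holds for every smooth potential and every $T_0>T_g(\omega)$; see [2] and [14, Thm. 1.8′, Rems. 1.1 and 1.9].

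Let $T>T_0$ and $\nu=\|Cx\|_{L^2(0,T;Y)}$. Choose a mollifier $\phi\in C_c^\infty(-\epsilon,\epsilon)$ so narrow that $T_0+2\epsilon<T$ and $\Phi=\int\phi(t)e^{-\tilde St}dt$ is invertible. With $q(s)=\det(sI-\tilde S)^2$, the function

$$
\tilde x=q(\partial_t)(\phi*x)=q(\partial_t)(\phi*x^0)
$$

is free. On a mode in $\ker P$ with eigenvalue $\mu$, the operator $q(\partial_t)$ has the eigenvalues $q(\pm i\sqrt\mu)$. They are nonzero and grow at least like $\mu$. Thus

$$
\|(\phi*x^0)(t)\|_D\le c\|(\tilde x(t),\dot{\tilde x}(t))\|_{L^2\times H^{-1}}. \tag{9}
$$

On $J=[\epsilon,T-\epsilon]$, both $\phi*Cx$ and $C\tilde x$ are bounded by $c\nu$. By (8) and (9), so is

$$
\tilde C\Phi\xi=\phi*Cx-C(\phi*x^0).
$$

Since $\Phi$ is an invertible function of $\tilde S$, the map $\xi(T)\mapsto\tilde C\Phi\xi|_J$ has null space $\ker\mathcal O$. Condition (7) therefore gives

$$
|f(T)|\le c\operatorname{dist}(\xi(T),\ker\mathcal O)\le c\max_J\|\tilde C\Phi\xi\|_Y\le c\nu. \tag{10}
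$$

The Hahn–Banach and Riesz theorems now yield (3), which proves the following result.

**Theorem 1 (Fault identification).** *Condition (7) is necessary for identifiability in any time. If (7) and (8) hold, then the fault is identifiable in every time $T>T_0$.*

### 3.3 Fault detection for bounded initial states

If (8) fails, an a priori bound on the initial data can be used instead. Assume (7), a smooth boundary and any distributed sensor. The observability inequality for the heat equation [7] provides $\kappa>0$ with

$$
\|e^{-\sigma A}h\|_{L^2(\Omega)}\le ce^{\kappa/\sigma}\sup_{0<\sigma'\le\sigma}\|e^{-\sigma'A}h\|_{L^2(\omega)},\qquad 0<\sigma\le1. \tag{11}
$$

It is transferred to waves by Gaussian smoothing in time, a device also used in [12, 19]. For $g_\sigma(t)=(4\pi\sigma)^{-1/2}e^{-t^2/4\sigma}$, an eigenfunction expansion gives $g_\sigma*\tilde x=e^{-\sigma A}\tilde x$.

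Fix $T>0$, take $\epsilon\le T/20$ with $\Phi$ invertible, and put $J=[T/4,3T/4]$ and

$$
M=\|(x(0),\dot x(0))\|_{L^2\times H^{-1}}+|v(0)|.
$$

The functions $\phi*Cx$, $C\tilde x$ and $C\dot{\tilde x}$ are bounded by $c\nu$ within distance $T/5$ of $J$, and by $cMe^{c|t|}$ everywhere. For $\sigma'\le\sigma\le1$, their convolutions with $g_{\sigma'}$ are thus bounded on $J$ by $c(\nu+Me^{-T^2/(200\sigma)})$.

Apply (11) to $\tilde x(t)$ and $\dot{\tilde x}(t)$ for $t\in J$, and then (9) to $g_\sigma*x^0$. This gives

$$
\max_J\|\tilde C\Phi e^{\sigma\tilde S^2}\xi\|_Y\le ce^{\kappa/\sigma}\big(\nu+Me^{-T^2/(200\sigma)}\big).
$$

The matrices $e^{\pm\sigma\tilde S^2}$ preserve $\ker\mathcal O$ and are bounded for $\sigma\le1$. As in (10), the right-hand side therefore bounds $|f(T)|$. With $\lambda=e^{T^2/(200\sigma)}$ this reads

$$
|f(T)|\le c\lambda^\beta(\nu+M/\lambda),\qquad \beta=200\kappa/T^2. \tag{12}
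$$

Because $|f(T)|\le cM$, it extends to all $\lambda\ge1$.

Apply the Hahn–Banach theorem on the product of the output space and the space of initial data, normed by the right-hand side of (12). It yields $N_i$ with $\|N_i\|_{L^2}\le c\lambda^\beta$ for which (3) holds up to an error $c\lambda^{\beta-1}M$. Choosing $\lambda=M_0/\delta$ gives the next theorem.

**Theorem 2 (Fault detection).** *Assume (7), a smooth boundary and a distributed sensor. Let $T>0$ and $\beta=200\kappa/T^2$. For $0<\delta\le M_0$ there are $N_i\in L^2(0,T;Y)$ such that all solutions with $M\le M_0$ satisfy*

$$
\Big|f_i(T)-\int_0^T\langle N_i,y\rangle_Y\,d\tau\Big|\le c\,\delta^{1-\beta}M_0^{\beta}.
$$

*The constant $c$ may depend on $T$, but not on $\delta$ or $M_0$.*

The exponent $\beta$ tends to zero as $T\to\infty$. The next section shows that a hidden ray longer than $T$ generically prevents it from being replaced by zero.

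## 4 Solvability of the fault diagnosis kernel equations

A kernel may be mollified and shifted in time at the price of an arbitrarily small increase of $T$. The result lies in $C_c^\infty(\mathbb R;L^2(\Omega))$. Elliptic regularity, applied to (6) and its time derivatives, shows that it is a smooth solution of

$$
\ddot u-\Delta u+au=0 \tag{13}
$$

on $\mathbb R\times(\Omega\setminus K)$. It is also smooth up to the smooth parts of $\partial\Omega\setminus K$ and vanishes there. Such kernels are called *smooth*.

### 4.1 Arrival times and analytic singularities

Three published results are used. Let $u$ be a smooth solution of (13) on $\mathbb R\times V$, with $V\subset\Omega$ open, and let $WF_A(u)$ be its analytic wave front set.

**(F1) Unique continuation** ([23]; see [13, Sec. 3.4]). Suppose that $u$ vanishes near $[t-L,t+L]\times\{z'\}$ and that a path in $V$ of length less than $L$ joins $z'$ to $z$. Then $u$ vanishes near $(t,z)$.

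**(F2) Normals to the support** ([10, Thm. 8.5.6]). Suppose that a smooth function $\Psi$, restricted to $\operatorname{supp}u$, has a local minimum at a point where $d\Psi\ne0$. Then $d\Psi$ at this point belongs to $WF_A(u)$.

**(F3) Propagation** ([9] in the interior, [21, 22] at the boundary). Where $a$ is analytic, $WF_A(u)$ consists of characteristic covectors and is invariant under the bicharacteristic flow. The invariance includes transversal reflection at points near which $a$ and $\partial\Omega$ are analytic and $u$ satisfies the homogeneous Dirichlet condition.

For a unit vector $e$ with dual covector $e^\flat$, call $u$ *singular at $(\tau,z,e)$* if $d\tau-e^\flat\in WF_A(u)$ over $(\tau,z)$. By (F3), this property travels in both time directions along the ray through $z$ with velocity $e$.

If $u=0$ for $\tau<0$, define its *arrival time*

$$
\theta_u(z)=\inf\{\tau:(\tau,z)\in\operatorname{supp}u\}\in[0,\infty].
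$$

It is lower semicontinuous, and a finite infimum is attained. By (F1),

$$
\theta_u(z')\le\theta_u(z)+\ell \tag{14}
$$

whenever a path of length $\ell$ in $V$ joins $z$ and $z'$. In particular, on a connected $V$ either $u\equiv0$ or $\theta_u$ is finite everywhere.

### 4.2 Scattering at a small defect

Let $\mathcal B$ be a geodesic ball of radius $3\rho$ whose closure lies in a normal coordinate chart in $\Omega$ about its centre. In these coordinates $|z|$ is the distance to the centre, and lines through $0$ are geodesics. A *defect of radius $r$* is a function

$$
b\in C_c^\infty(\{|z|<r\}),\qquad b\ge0,\qquad b\not\equiv0.
$$

Assume that $a=a_0+b$ on $\mathcal B$, where $a_0$ is analytic near $\bar{\mathcal B}$ and $r$ is small compared with $\rho$. Let $m\not\equiv0$ be a smooth solution of (13) on $\mathbb R\times\mathcal B$ that vanishes for $\tau\notin[0,T]$, and put $\theta_0=\theta_m(0)$. The aim is to find a singularity of $m$ close to any prescribed direction $e$.

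Define the *scattered wave* $w$ on $\mathbb R\times\mathcal B$ by

$$
\ddot w-\Delta w+a_0w=-bm,\qquad w|_{\partial\mathcal B}=0,\qquad w=0\ \text{ for }\tau<0.
$$

It is smooth, and its energy grows at most exponentially. The *incident wave* $u=m-w$ solves (13) with the analytic potential $a_0$ on all of $\mathbb R\times\mathcal B$.

By (14), $\theta_m(z)\ge\theta_0-|z|$. Hence $bm$ and $w$ vanish for $\tau<\theta_0-r$, and finite speed of propagation gives

$$
\theta_w(z)\ge\theta_0+|z|-2r. \tag{15}
$$

#### 4.2.1 Arrival time of the scattered wave

The sign of $b$ yields a matching upper bound. Let $\Sigma=\{r\le|z|\le2r\}$, and suppose for contradiction that

$$
\theta_w>\theta_0+5r\quad\text{on }\Sigma. \tag{16}
$$

Let a hat denote the Laplace transform in $\tau$ at a large real $s$. The operator $L_s=s^2-\Delta+a_0$ is positive on $H_0^1(\mathcal B)$, and

$$
L_s\hat w=-b\hat m,\qquad L_s\hat u=0.
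$$

Take $\chi\in C_c^\infty(\{|z|<2r\})$ with $\chi=1$ for $|z|\le r$. Since $\hat m=\hat w+\chi\hat u$ on $\operatorname{supp}b$, integration by parts gives

$$
\begin{aligned}
\int_{\mathcal B} b\hat m^2
&=-\int_{\mathcal B}\hat w\,L_s\hat w-\int_{\mathcal B}\chi\hat u\,L_s\hat w\\
&\le-\int_{\mathcal B}\hat w\,L_s(\chi\hat u)
=\int_\Sigma\hat w\,\big(2\nabla\chi\cdot\nabla\hat u+\hat u\,\Delta\chi\big).
\end{aligned}\tag{17}
$$

On $\Sigma$, the functions $u$ and $\nabla u$ vanish for $\tau<\theta_0-2r$, and by (16) $w$ vanishes for $\tau<\theta_0+5r$. The last integral is therefore $O(e^{-s(2\theta_0+3r)})$, so that

$$
\|\sqrt b\,\hat m(s)\|_{L^2}=O\big(e^{-s(\theta_0+3r/2)}\big),\qquad s\to+\infty.
$$

A continuous compactly supported function whose Laplace transform is $O(e^{-s\tau_1})$ on the positive axis vanishes for $\tau<\tau_1$, by the Phragmén–Lindelöf and Paley–Wiener theorems. Applying this to $\langle\sqrt b\,m(\tau),h\rangle$ for all $h\in L^2$ shows that $bm=0$ for $\tau<\theta_0+3r/2$. But (14) gives $\theta_m\le\theta_0+r$ on the nonempty open set $\{b>0\}$. This contradiction disproves (16).

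Thus $\theta_w\le\theta_0+5r$ at some point of $\Sigma$. Join this point to any $z$ with $r\le|z|<3\rho$ by moving radially to the sphere of radius $r$, along that sphere, and radially outwards. Since $n\ge2$, the sphere is connected, and its intrinsic diameter is at most $4r$ for small $r$. The path has length at most $|z|+4r$. It lies in $\mathcal B\setminus\operatorname{supp}b$, where $w$ solves (13). From (14) and (15),

$$
-2r\le\theta_w(z)-\theta_0-|z|\le9r,\qquad r\le|z|<3\rho. \tag{18}
$$

#### 4.2.2 Singularities in a prescribed direction

Fix a unit vector $e$ and put $\psi(z)=|z|-|z-\rho e|^2/\rho$, with the Euclidean norm of the chart. The function $\theta_w-\psi$ attains its minimum over $\{|z-\rho e|\le\rho/2\}$ at some point $p_+$. Comparison with $z=\rho e$ in (18) gives

$$
|p_+-\rho e|^2\le11r\rho.
$$

For small $r$, the minimum is therefore interior. With $\tau_+=\theta_w(p_+)$, the function $\tau-\psi(z)$ on $\operatorname{supp}w$ has a local minimum at $(\tau_+,p_+)$. By (F2) and (F3), $e_+=\nabla\psi(p_+)$ is a unit vector, and $w$ is singular at $(\tau_+,p_+,e_+)$.

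Follow the corresponding geodesic backwards for the time $2\rho$, to a point $(\tau_-,p_-,e_-)$. The preceding bounds show that

$$
(\tau_\pm-\theta_0,\,p_\pm,\,e_\pm)\to(\pm\rho,\,\pm\rho e,\,e)\qquad\text{as }r\to0,
$$

uniformly in $a_0$, $b$ and $m$. For small $r$ the geodesic stays in $\mathcal B$ and $\tau_-<\theta_0-r$. In particular, $w$ vanishes near $(\tau_-,p_-)$.

If $m$ is not singular at $(\tau_-,p_-,e_-)$, then neither is $u=m-w$. The equation for $u$ is analytic also inside the defect, so by (F3) $u$ is not singular at $(\tau_+,p_+,e_+)$. Then $m=u+w$ is singular there. This proves the following lemma.

**Lemma 3 (Scattering).** *Given $\mathcal B$, a unit vector $e$ and $\epsilon>0$, the following holds for all sufficiently small $r$, with a bound independent of $a_0$, $b$ and $m$. Every solution $m\not\equiv0$ as above is singular at a point within distance $\epsilon$ of $(\theta_0+\rho,\rho e,e)$ or of $(\theta_0-\rho,-\rho e,e)$.*

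### 4.3 Placement of the defects

Let $U$ be a component of $\Omega\setminus K$ and $T<T_h(U)$. The time at which a kernel reaches a defect is not known in advance. Several defects are therefore needed, each on its own hidden ray.

Take a hidden ray $\gamma$ of $U$ longer than $T$, parametrized on $[-6\eta,T+6\eta]$ with $\eta>0$. Choose finitely many distinct times $t_j\in(0,T)$ such that each point of $[0,T]$ is within $\eta$ of one of them. They can be chosen so that no $\gamma(t_j)$ is a point of reflection or self-intersection.

For $z_j$ near $\gamma(t_j)$, let $\gamma_j$ be the ray passing through $z_j$ at time $t_j$ in the direction of $\dot\gamma(t_j)$. Transversal reflections depend continuously on the data. If $z_j$ is close enough to $\gamma(t_j)$, then:

- $\gamma_j$ exists on the same interval, avoids $K$, and reflects transversally at analytic boundary points;
- $\gamma_j$ passes through $z_j$ only at time $t_j$;
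- $z_j$ is joined to $\gamma(t_j)$ by a path in $U$ of length at most $\eta$.

Since $n\ge2$, each $\gamma_j$ traces a null set. By Fubini's theorem, the points can be chosen so that in addition $z_i\notin\gamma_j$ for all $i\ne j$.

Choose $\rho<\eta$ so that the closed balls of radius $3\rho$ about the $z_j$ are disjoint, lie in $U$, and are admissible in Section 4.2. The parts of $\gamma_j$ with $|t-t_j|\ge\rho$ have positive distance from $Z=K\cup\{z_1,z_2,\dots\}$. Hence there is $\epsilon\in(0,\rho)$ with the following property for every $j$.

**(P)** A ray starting within $\epsilon$ of $(\gamma_j,\dot\gamma_j)(t_j+\rho)$ can be followed forwards for the time $T+5\eta-t_j$. A ray starting within $\epsilon$ of $(\gamma_j,\dot\gamma_j)(t_j-\rho)$ can be followed backwards for the time $t_j+5\eta$. In both cases it reflects only transversally at analytic points and stays farther than $\epsilon$ from $Z$.

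Finally, choose $r<\epsilon$ so small that Lemma 3 applies at every $z_j$ with $e=\dot\gamma_j(t_j)$. Let

$$
a=a_0+\sum_j b_j, \tag{19}
$$

where $a_0$ is analytic near $\bar\Omega$ and $b_j$ is a defect of radius $r$ centred at $z_j$.

Suppose that a smooth kernel $m$ for $(a,K,T)$ does not vanish on $\mathbb R\times U$. Then $\theta_m$ takes values in $[0,T]$ on $U$. Pushing $\gamma$ slightly off the boundary at its reflections and using (14) shows that $t\mapsto\theta_m(\gamma(t))$ extends to a $1$-Lipschitz map of $[0,T]$ into itself. This map has a fixed point. For a $t_j$ within $\eta$ of it, $|\theta_m(\gamma(t_j))-t_j|\le2\eta$, and therefore

$$
|\theta_m(z_j)-t_j|\le3\eta. \tag{20}
$$

Apply Lemma 3 at this $z_j$. In the first alternative, $m$ is singular at a time greater than $\theta_m(z_j)\ge t_j-3\eta$, on a forward ray described in (P). This ray avoids $K$ and all defects, so (F3) carries the singularity to a time beyond $T$. In the second alternative, $m$ is singular at a time less than $t_j+3\eta$, and (F3) carries the singularity backwards to a negative time. Both conclusions are impossible, because $m=0$ for $\tau\notin[0,T]$.

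Thus every smooth kernel vanishes on $\mathbb R\times U$. Making the construction for a slightly larger $T$ and mollifying extends this to all kernels.

**Proposition 4 (Obstruction by defects).** *Let $T<T_h(U)$. There are finitely many points $z_j\in U$ and a radius $r>0$ with the following property. For every $a_0$ analytic near $\bar\Omega$ and all defects $b_j$ of radius $r$ at these points, every kernel for $(a,K,T)$ with $a$ given by (19) vanishes on $\mathbb R\times U$.*

The amplitudes of the defects are unrestricted. In particular, they may be arbitrarily small.

### 4.4 Generic potentials

Consider the countably many quadruples $(K',U',T',g)$ of the following kind:

- $K'$ is the complement in $\bar\Omega$ of a finite union of open balls with rational centres and radii;
- $U'$ is a component of $\Omega\setminus K'$;
- $T'\in(0,T_h(U'))$ is rational;
- $g$ belongs to a fixed countable dense subset of $L^2(\mathbb R\times U')$.

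For each quadruple, let $\mathcal F$ be the set of potentials $a$ admitting a kernel $m$ for $(a,K',T')$ with $\|m\|_{L^2}\le1$ and $\iint mg\ge1$.

The set $\mathcal F$ is closed. Indeed, if $a_k\to a$, then a subsequence of the corresponding kernels converges weakly in $L^2$. Equation (6), the support condition and both inequalities pass to the limit.

The set $\mathcal F$ also has empty interior. Every nonempty open subset of $C^\infty(\bar\Omega)$ contains a polynomial $a_0$. It then contains a potential (19) with sufficiently small amplitudes, and by Proposition 4 this potential is not in $\mathcal F$.

By Baire's theorem, the complement $\mathcal G$ of the union of all $\mathcal F$ is a dense $G_\delta$ set. For $a\in\mathcal G$, every kernel for $(a,K',T')$ vanishes on $\mathbb R\times U'$. Otherwise it could be normalized and would satisfy $\iint mg\ge1$ for some $g$.

Now let $K$, $U$ and $T<T_h(U)$ be arbitrary. Choose a hidden ray of $U$ longer than a rational $T'>T$, and cover it by finitely many rational balls disjoint from $K$. This defines $K'\supset K$ and a component $U'\subset U$ with $T'<T_h(U')$. A kernel for $(a,K,T)$ is also a kernel for $(a,K',T')$, so it vanishes on $\mathbb R\times U'$ if $a\in\mathcal G$. By (14), applied to its mollifications, it vanishes on $\mathbb R\times U$. This establishes the main result.

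**Theorem 5 (Generic vanishing of the kernels).** *Let $\Omega$ and the analytic metric be as in Section 2. There is a dense $G_\delta$ set $\mathcal G\subset C^\infty(\bar\Omega)$, depending only on them, with the following property. If $a\in\mathcal G$, $K\subset\bar\Omega$ is compact, $U$ is a component of $\Omega\setminus K$ and $T<T_h(U)$, then every kernel for $(a,K,T)$ vanishes on $\mathbb R\times U$.*

### 4.5 Fault masking and the minimal detection time

Theorem 5 also excludes nonlinear diagnosis schemes. Under its assumptions, let $\ddot x+Ax=F$ with $F$ vanishing outside $U$. Let $\Lambda$ be a continuous linear functional on $C([0,T];Y)$ that annihilates all free outputs. For a mollifier $\phi\in C_c^\infty(-\epsilon,\epsilon)$ with $T+2\epsilon<T_h(U)$, define $N$ by

$$
\langle N(\tau),y_0\rangle_Y=\Lambda\big(\phi(\cdot-\tau)y_0\big),\qquad y_0\in Y.
$$

Then $N$ is smooth and supported in $[-\epsilon,T+\epsilon]$, and $\int\langle N,y\rangle_Y\,d\tau=\Lambda(\phi*y)$ for every continuous $y$. Convolution preserves free solutions, so $N$ eliminates the initial state.

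After a time shift, (5) and Theorem 5 give $\Lambda(\phi*Cx)=0$. Letting $\epsilon\to0$ yields $\Lambda(Cx)=0$. By the Hahn–Banach theorem, $Cx$ is a uniform limit on $[0,T]$ of free outputs. Subtracting an approximating free solution proves the next theorem.

**Theorem 6 (Fault masking).** *Let $a\in\mathcal G$, let $C$ be any sensor supported in $K$, and let $T<T_h(U)$ for a component $U$ of $\Omega\setminus K$. For every $F\in C^1(\mathbb R;L^2(\Omega))$ vanishing outside $U$ and every $\delta>0$, the equation $\ddot x+Ax=F$ has a solution with*

$$
\max_{0\le t\le T}\|Cx(t)\|_Y<\delta.
$$

*In particular, $T_{\min}\ge T_h(U)$ if $E$ vanishes outside $U$.*

For the last assertion, take a solution of (2) with $d\equiv0$ and $f(T)\ne0$, and let $\delta\to0$ in (3). With the admissible noise $\bar d=-Cx$, the faulty system produces $y=0$ on the window, exactly as the fault-free system at rest does. No bound on the masking initial state is asserted, in agreement with Theorem 2.

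It remains to compare $T_h$ with $T_g$. Let the metric be Euclidean and $\partial\Omega$ analytic, and assume that the periodic rays form a null set in phase space. This is the standard nonperiodicity condition of spectral geometry, and it holds for strictly convex analytic domains [20, Sec. 1.3].

A compact analytic hypersurface has only finite-order contact with lines. Hence generalized rays depend continuously on their initial data [18]. Almost every ray reflects only transversally, and finitely often in bounded time [20, Sec. 1.3]. Such a ray has infinitely many self-intersections in bounded time only if two of its segments overlap. If they have the same direction, the ray is periodic. If they have opposite directions, it is reflected perpendicularly in between. Both cases form null sets.

Consequently, every generalized ray missing $K$ is a uniform limit of hidden rays of the same length. If $U=\Omega\setminus K$ is connected, then $T_h(U)=T_g(K)$. Combining Theorems 1 and 6 gives the following result.

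**Theorem 7 (Minimal detection time).** *Let $\Omega$ be a Euclidean domain with analytic boundary whose periodic rays form a null set. Let $C$ be the distributed sensor on $\omega$, let $U=\Omega\setminus\bar\omega$ be nonempty and connected, and let $E$ vanish outside $U$. If $a\in\mathcal G$ and (7) holds, then*

$$
T_g(\bar\omega)\le T_{\min}\le T_g(\omega).
$$

The two bounds agree except for special sensor regions. For instance, let $\omega_\epsilon$ be the $\epsilon$-neighbourhood in $\bar\Omega$ of a fixed set. Then $T_g(\omega_{\epsilon'})\le T_g(\bar\omega_\epsilon)\le T_g(\omega_\epsilon)$ for $\epsilon'>\epsilon$. By monotonicity, $T_g(\bar\omega_\epsilon)=T_g(\omega_\epsilon)$ for all but countably many $\epsilon$.

Theorem 5 has a counterpart for control in the general setting of Section 2. Let $a\in\mathcal G$, $K=\bar\omega$ and $T<T_h(U)$. Suppose that a force in $L^2((0,T)\times\omega)$ steers to rest a state composed of finitely many eigenfunctions, with eigenvalues $\mu_1,\dots,\mu_l$. Extend the trajectory $x$ freely to $t<0$ and by zero to $t>T$. For a narrow mollifier $\phi$, the function

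$$
\prod_{k=1}^l(\partial_t^2+\mu_k)(\phi*x)
$$

is, after a shift, a kernel with a window shorter than $T_h(U)$. It therefore vanishes on $\mathbb R\times U$. This is a homogeneous ODE in time for $\phi*x$ with zero final data, so $x=0$ on $\mathbb R\times U$. Considering $t<0$, each spectral component of the initial state vanishes on $U$. Elliptic unique continuation shows that the state is zero.

**Corollary 8 (Control of eigenfunctions).** *Let $a\in\mathcal G$ and $T<T_h(U)$ for some component $U$ of $\Omega\setminus\bar\omega$. Then no nonzero state composed of finitely many eigenfunctions of $A$ can be steered to rest by a force in $L^2((0,T)\times\omega)$.*

In the geometry of Theorem 7, a generic potential thus allows no eigenfunction to be controlled for $T<T_g(\bar\omega)$, whereas every finite-energy state can be controlled for $T>T_g(\omega)$ by [2].

## 5 Example

Consider the Euclidean square $\Omega=(-1,1)^2$ with a constant scalar fault and no disturbance $d$. The profile $E\ge0$, $E\not\equiv0$, is supported in $(0,1)^2$. Two distributed sensors are compared:

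$$
\omega_1=\{z_1<0\},\qquad \omega_2=\{z_1<0\}\cup\{z_2<0\}.
$$

If $\max|a|<\pi^2/2$, then $A$ is positive and $A^{-1}E>0$ in $\Omega$ by the maximum principle. Hence $\tilde C=CA^{-1}E\ne0$, and (7) holds for both sensors.

**Vanishing potential.** For $a=0$, a kernel can be parametrized by one function of time, in the manner of [6]. Let $T>2+2\epsilon$ with $0<\epsilon<1$, and take $\phi\in C_c^\infty(1+\epsilon,T-1-\epsilon)$ with integral one. Let $\chi(z_1)$ be smooth, zero for $z_1\le-\epsilon$ and one for $z_1\ge-\epsilon/2$. With $k=\pi/2$, $\zeta=1-z_1$ and the modified Bessel function $I_0$, put

$$
m(\tau,z)=\frac{\chi(z_1)\cos(kz_2)}2\int_{-\zeta}^{\zeta}I_0\big(k\sqrt{\zeta^2-\sigma^2}\big)\,\phi(\tau-\sigma)\,d\sigma.
$$

This function vanishes on $\partial\Omega$ and for $\tau\notin[0,T]$. It solves the wave equation where $\chi=1$, so $N=\ddot m-\Delta m$ is supported in $\omega_1$. Equation (5) becomes

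$$
\int_0^T\!\!\int_{\omega_1}Nx\,dz\,d\tau=f\int_\Omega E(z)\cos(kz_2)\,\frac{\sinh(k(1-z_1))}{k}\,dz.
$$

The last integral is positive. Thus $T_{\min}\le2$ for both sensors.

**Generic potential.** For $\omega_1$, nearly vertical zigzag paths are hidden rays of any length, so $T_h=\infty$. For $\omega_2$, unfolding at $z_1=1$ and $z_2=1$ turns the unobserved rays into segments in $[0,2]^2$. Interior segments close to a diagonal that miss the centre give hidden rays. Hence $T_h=T_g(\omega_2)=2\sqrt2$. Theorems 1 and 6 yield the following detection times.

| Sensor | $a=0$ | $a\in\mathcal G$, $\max\lvert a\rvert<\pi^2/2$ |
|---|---|---|
| $\omega_1$ | $T_{\min}\le2$ | $T_{\min}=\infty$ |
| $\omega_2$ | $T_{\min}\le2$ | $T_{\min}=2\sqrt2$ |

Even with half of the membrane measured, an arbitrarily small smooth change of the potential makes the formula (3) impossible on every finite window. This happens although the changed potential is known exactly.

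## 6 Concluding remarks

In the setting of Theorem 7, the generic replacement for the transport time of [6] is the geometric control time, even for one scalar fault. Faster designs exist in special media, but arbitrarily small defects destroy them.

Genericity has been understood in the sense of Baire, and nothing is asserted about random potentials. The proof also leaves open the case of a fixed non-analytic metric, and geometries in which all long unobserved rays are periodic. Further questions are the extension to first-order hyperbolic systems in several space dimensions and the best exponent $\beta$ in Theorem 2.

## A Determination of the kernel in (4)

Let $(h_k)$ be an orthonormal basis of eigenfunctions of $A$ with eigenvalues $\mu_k$. Put $n_k=\langle N,Ch_k\rangle_Y$ and solve

$$
\ddot m_k+\mu_km_k=n_k,\qquad m_k=0\ \text{ for }\tau<0.
$$

For every solution $\alpha$ of $\ddot\alpha+\mu_k\alpha=0$, the function $\alpha h_k$ is free, so $\int n_k\alpha\,d\tau=0$. Integration by parts gives $m_k(T)=\dot m_k(T)=0$. Thus $m_k=0$ for $\tau\ge T$.

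The functions $n_k/(1+|\mu_k|)$ are the coefficients of $(C(I+|A|)^{-1})^*N\in C_c^\infty(\mathbb R;L^2(\Omega))$. For $\mu_k\ge1$,

$$
m_k(\tau)=\frac1{\mu_k}\int_0^\tau\big(1-\cos(\sqrt{\mu_k}(\tau-\sigma))\big)\,\dot n_k(\sigma)\,d\sigma,
$$

and the same formula holds for all time derivatives. By the Cauchy–Schwarz inequality, $m=\sum_km_kh_k$ converges in $C^\infty(\mathbb R;L^2(\Omega))$. It satisfies (4) for every $h_k$, and by density for every $h\in D$.
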